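# When Is the Fractional Winner the Most Likely Winner?

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are described by probabilistic models, a natural group decision is the alternative most likely to win the vote. A tractable substitute is the winner of the expected, or *fractional*, profile. For $n$ independent agents and a fixed number of alternatives, the two agree once the margin of victory is a large enough multiple of $\sqrt n$. We ask which rules need this margin.

Suppose first that all agents share one distribution. Among anonymous, homogeneous and unanimous rules, only plurality makes the two winners always agree: a rule that ever selects anything but a plurality winner fails for every sufficiently large $n$. The proof reduces winning probabilities modulo a prime.

We then measure the failure for neutral hyperplane rules with connected winning regions and at least three alternatives. This class includes scoring rules, STV, maximin and Kemeny. Up to ties, the scoring rules that single out one position, such as plurality and veto, need no margin, and all other rules in the class need order $\sqrt n$. The analysis also characterizes the scoring rules within the class. Finally, if each agent has its own mixture of two Plackett–Luce models, every neutral hyperplane rule on at least three alternatives needs a margin of order $\sqrt n$.

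## 1 Introduction

Imagine a neighborhood choosing one of three sites $a,b,c$ for a playground. According to a model learned from online comments, a random resident has the ranking $b\succ a\succ c$ with probability $0.45$, has $c\succ a\succ b$ with probability $0.45$, and otherwise ranks $a$ first. In expectation, $a$ beats each rival by 55% to 45%. Yet if three random residents compare the sites by majority, $a$ wins with probability below $0.15$, while $b$ and $c$ each win with probability above $0.42$. Which site does the model predict?

One answer is the *most likely winner* of the random election. Winning probabilities are in general #P-hard to compute exactly [4]. The other answer is the *fractional-profile winner* (FP-winner), obtained by applying the rule to the expected profile.

Mohsin et al. [9] use the FP-winner in their framework for making group decisions from natural language. They compute it efficiently for many rules and ask when it is guaranteed to be the most likely winner. Their sufficient condition is a margin of victory of order $\sqrt n$. In their experiments, the agreement persists at margins where the guarantee is weak.

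Concentration bounds cannot tell whether a margin is necessary, because an alternative can be the favorite without being nearly certain to win. This leads to our question:

*For which voting rules is the fractional winner the most likely winner, however close the election?*

**Our Contributions**

Throughout, the number of alternatives is fixed, agents are independent, and rules are anonymous and homogeneous unless stated otherwise.

Our **main result characterizes plurality** (Theorem 4.4). Suppose that, for infinitely many $n$, the FP-winners of a unanimous rule are most likely winners whenever $n$ agents share a distribution. Then the rule selects only plurality winners. No neutrality, monotonicity or regularity is assumed, and the ballots may come from any finite set.

Our **second result is a trichotomy** for neutral hyperplane rules with connected winning regions (Theorem 5.3 and Table 1). It yields two characterizations of the scoring rules within this class (Theorem 5.4). Asymptotically, on distributions bounded away from zero, they are the only rules for which no loser wins more than half of the time. They are also the only rules for which a larger electorate is never less accurate.

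Our **third result is an impossibility** for agents with individual models, the setting of [9]. With at least three alternatives, every neutral hyperplane rule, including plurality, then needs a margin of order $\sqrt n$ (Theorem 5.7).

| Rule | Common model | Individual models |
|---|---|---|
| Single-position rules (plurality, veto) | $0$ | $\Theta(\sqrt n)$ |
| Other scoring rules (e.g., Borda) | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| All others (e.g., STV, maximin, Kemeny) | $\Theta(\sqrt n)$; a loser can win with probability above $1/2$ | $\Theta(\sqrt n)$ |

Table 1: The margin needed to guarantee that the FP-winner is a most likely winner, for neutral connected hyperplane rules on $m\ge3$ alternatives, up to ties.

## 2 Related Work and Discussions

The closest work is by Rivest and Shen [12]. They call a rule *statistically robust* if the winner of a profile is the most likely winner of a random sample of any positive size. They show that plurality and veto are robust. They also show that Borda, STV, Copeland, maximin, and all scoring rules with at least three distinct scores are not.

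Their definition includes samples of one ballot, which already force a unanimous rule to choose plurality winners. A rule that fails it might therefore still be robust for all large samples. Theorem 4.4 excludes this for every unanimous rule that departs from the plurality winners. Theorem 5.3 shows that the failures of the standard rules have constant size in large samples. It also covers $t$-approval, which their theorem on scoring rules leaves out.

The positive result for plurality also appears in List and Goodin [8]. Neeman [11] characterizes weighted plurality by a different property, a law of large numbers for dependent votes. Bhattacharyya and Dey [2] bound the sample size needed to predict the winner with high probability given a margin. For STV, Iceland et al. [6] show that samples can predict poorly in the worst case. Rosenman and Liang [13] find a real election in which small polls favor a loser, and explain this by the shape of the winning regions.

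Three of our tools have precedents. Von zur Gathen and Roche [14] used primes close to $n$ to study symmetric Boolean functions. The passage from convex winning regions to scoring rules follows Young [16]. Touching a nonconvex set with a quadric is a standard device in convexity [5].

## 3 Preliminaries

**Fractional and Randomized Profiles.** Let $A$ be a set of $m\ge2$ alternatives and $\Omega$ a finite set of ballots. Outside Section 4, $\Omega$ is the set of rankings of $A$, and $\sigma(a)$ is the position of $a$ in $\sigma$. A *fractional profile* is a nonzero vector $F\in\mathbb R_{\ge0}^\Omega$, of size $|F|=\sum_\sigma F(\sigma)$. We write $e_\sigma$ for the profile consisting of one ballot $\sigma$. A *population* is a profile of size one, and $\Delta^\circ$ is the set of populations with full support.

Agent $i$ independently draws a ballot $\sigma_i$ from a distribution $\pi_i$. The randomized profile is $H=\sum_{i\le n}e_{\sigma_i}$, and its mean is $F=\sum_i\pi_i$. In the *common model*, every $\pi_i$ is the same population $p$.

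**Random Utility Models.** The Plackett–Luce (PL) model with parameter $\theta\in\mathbb R^A$ builds a ranking from the top, choosing each remaining alternative $a$ with probability proportional to $e^{\theta_a}$. A $k$-PL model is a mixture of $k$ PL models.

**Voting Rules.** A rule $r$ maps fractional profiles to nonempty subsets of $A$, with $r(\lambda F)=r(F)$ for $\lambda>0$. The members of $r(F)$ are the FP-winners. Any ties that the rule leaves in $H$ are broken uniformly. Thus $a$ wins with probability
$$P_a=\mathbb E\,\rho_a(H),\qquad \rho_a(H)=\mathbf 1[a\in r(H)]/|r(H)|.$$
In the common model we write $P_{a,n}(p)$. A *most likely winner* maximizes $P_a$.

A *scoring rule* is given by a nonconstant vector $(s_1,\dots,s_m)$. It selects the maximizers of $\langle S_a,F\rangle$, where $S_a(\sigma)=s_{\sigma(a)}$. It is a *single-position rule* if all but one of the $s_j$ are equal. Among nonincreasing vectors, the single-position rules are plurality and veto.

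**Definition 3.1 (Robustness, after [12]).** A rule $r$ is *robust at $n$* if, for every population $p$, every $a\in r(p)$ maximizes $P_{a,n}(p)$.

**Margin of Victory.** As in [9], $\mathrm{MoV}(F)$ is the infimum of $\frac12\|F-F'\|_1$ over profiles $F'$ of the same size with $r(F')\ne r(F)$. Since $\mathbb E\|H-F\|_1\le\sum_\sigma\sqrt{F(\sigma)}\le\sqrt{n|\Omega|}$, Markov's inequality gives
$$\Pr[r(H)\ne r(F)]\le\frac{\sqrt{n|\Omega|}}{2\,\mathrm{MoV}(F)}.$$
So a margin of order $\sqrt n$ always suffices. We use this bound in place of Theorem 5.9 of [9], whose proof controls $H-F$ coordinatewise rather than in $\ell_1$.

**Definition 3.2 (Reversals).** A rule has *$\sqrt n$-reversals* in a class of models if there is $\epsilon>0$ with the following property. For every sufficiently large $n$, some $n$ agents from the class and some alternatives $a,b$ satisfy
$$r(F)=\{a\},\qquad \mathrm{MoV}(F)\ge\epsilon\sqrt n,\qquad P_b\ge P_a+\epsilon .$$

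**Definition 3.3 (Hyperplane rules, after [10, 15]).** A rule is a *hyperplane rule* if finitely many hyperplanes cut $\Delta^\circ$ into open *chambers*, on each of which the rule has one fixed winner. The *winning region* $W_a$ is $\Delta^\circ$ minus the closures of the chambers won by other alternatives. The rule is *connected* if every $W_a$ is connected.

Two rules *agree off ties* if they agree outside finitely many hyperplanes. A hyperplane rule is *neutral* if it agrees off ties with every rule obtained from it by relabeling the alternatives. Scoring rules, STV, plurality with runoff, Coombs, maximin, Kemeny and ranked pairs are all neutral connected hyperplane rules (Appendix A).

## 4 Aggregation Without a Margin

In this section $\Omega$ is any finite set with a map $\mathrm{top}:\Omega\to A$. A ballot could be a ranking, a list of sentiment grades, or a short text. Let
$$t_a(x)=\sum_{\mathrm{top}(\sigma)=a}x_\sigma .$$
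Plurality, written $\mathrm{Plu}$, selects the maximizers of $t_a$. A rule is *unanimous* if it selects only $\mathrm{top}(\sigma)$ when all ballots equal $\sigma$. The proofs for this section and the next are in Appendix C.

We start with the known positive result.

**Proposition 4.1** (see [8, 12]). *Plurality is robust at every $n$. On rankings, so is every single-position rule.*

For the converse, we temporarily drop homogeneity. An *$n$-agent rule* $g$ maps integer profiles of size $n$ to nonempty subsets of $A$. For $0<\eta<1/2$, it is *$\eta$-unanimous* if $g(G)=\{\mathrm{top}(\sigma)\}$ whenever $G(\sigma)\ge(1-\eta)n$. Define
$$D_{ab}(x)=m!\sum_{|G|=n}\binom nG\big(\rho_a(G)-\rho_b(G)\big)x^G,$$
where $\binom nG$ is the multinomial coefficient. This is a homogeneous integer polynomial whose value at a population is $m!(P_a-P_b)$.

Modulo a prime just below $n$, this polynomial does not depend on the rule.

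**Lemma 4.2.** *For every $\eta$-unanimous $n$-agent rule and every prime $\ell$ with $(1-\eta)n\le\ell\le n$,*
$$D_{ab}(x)\equiv m!\,\big(t_a(x)-t_b(x)\big)^\ell\,|x|^{\,n-\ell}\pmod\ell,$$
*where $|x|=\sum_\sigma x_\sigma$.*

If the most likely winner is the same at two electorate sizes, then a boundary between two winners gives a common factor of two such polynomials. The lemma forces that boundary to be $t_a=t_b$.

**Theorem 4.3.** *Fix $\Omega$, $A$, $\mathrm{top}$, an integer $n_0\ge1$ and $0<\eta<1/2$. There is $N$ such that the following holds for all $n\ge N$. Let $g$ be a unanimous $n_0$-agent rule and $g'$ an $\eta$-unanimous $n$-agent rule. Suppose every population has an alternative that is a most likely winner under both. Then there is a nonzero homogeneous polynomial $Q$ such that, whenever $Q(p)\ne0$, the plurality winner of $p$ is unique and is the only such alternative.*

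The rules $g$ and $g'$ need not be related. So the conclusion cannot be avoided by adjusting the rule to the number of agents, as long as it follows nearly unanimous profiles. Our main theorem is the case of a single rule.

**Theorem 4.4.** *Let $r$ be a unanimous rule that is robust at every $n$ in an infinite set $\mathcal N$. Then $r(F)\subseteq\mathrm{Plu}(F)$ for every fractional profile $F$. Moreover, $r(G)=\mathrm{Plu}(G)$ for every integer profile $G$ whose size lies in $\mathcal N$.*

One size would not suffice. With two alternatives, the rule that selects $a$ exactly when its share exceeds $2^{-1/n}$ is unanimous and robust at $n$.

## 5 Aggregation With a Small Margin

Theorem 4.4 does not say how large the failure is. For hyperplane rules, we measure it by looking closely at one population $w\in\Delta^\circ$.

Let $T=\{v\in\mathbb R^\Omega:\sum_\sigma v_\sigma=0\}$. The hyperplanes through $w$ cut $T$ into open cones. Let $C_a=C_a(w)$ be the union of those cones whose vectors $v$ have $r(w+tv)=\{a\}$ for small $t>0$. For a covariance $\Sigma$ that is positive definite on $T$, let
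$$\gamma_a(v,\Sigma)=\Pr[v+Z\in C_a],\qquad Z\sim N(0,\Sigma).$$
This function is continuous in $(v,\Sigma)$.

**Lemma 5.1.** *Suppose $F=nw+\sqrt n\,v+O(1)$ and $\mathrm{Cov}(H)/n\to\Sigma$, with $\Sigma$ positive definite on $T$. Then $P_a\to\gamma_a(v,\Sigma)$ for every $a$. If $v\in C_a$, then for large $n$ we have $r(F)=\{a\}$ and $\mathrm{MoV}(F)\ge\epsilon\sqrt n$ for some $\epsilon>0$.*

To obtain reversals, it is therefore enough to realize every $v$ with the same $\Sigma$, where
$$C_a\ne\emptyset\quad\text{and}\quad\gamma_b(0,\Sigma)>\gamma_a(0,\Sigma)\quad\text{for some }a,b.\tag{1}$$
One then takes a short vector $v\in C_a$.

**Lemma 5.2.** *Let $m\ge3$ and let $r$ be a neutral connected hyperplane rule. Either $r$ agrees off ties with a scoring rule, or there are $w\in\Delta^\circ$ and $a\ne b$ such that $C_a\ne\emptyset$ and $\gamma_b(0,\Sigma)>1/2$ for every $\Sigma$ that is positive definite on $T$.*

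### 5.1 Agents With a Common Model

Here $p=w+v/\sqrt n$ realizes any $v$, with covariance $\Sigma_w=\mathrm{diag}(w)-ww^\top$.

**Theorem 5.3.** *Let $m\ge3$ and let $r$ be a neutral connected hyperplane rule. In the common model, exactly one of the following holds.*

1. *$r$ agrees off ties with a single-position rule, and that rule is robust at every $n$.*
2. *$r$ agrees off ties with a scoring rule, but with no single-position rule, and it has $\sqrt n$-reversals.*
3. *$r$ agrees off ties with no scoring rule, and it has $\sqrt n$-reversals in which $P_b\ge1/2+\epsilon$.*

*The populations in these reversals converge to a population with full support.*

The division between the last two cases is also sharp.

**Theorem 5.4.** *Let $m\ge3$ and let $r$ be a neutral connected hyperplane rule. Write $W_a^\delta=\{p\in W_a:\min_\sigma p_\sigma\ge\delta\}$. The following are equivalent.*

1. *$r$ agrees off ties with a scoring rule.*
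2. *For every $\delta>0$ and $a\ne b$, we have $P_{b,n}(p)\le1/2+o(1)$ as $n\to\infty$, uniformly over $p\in W_a^\delta$.*
3. *For every $\delta>0$ and $a$, we have $P_{a,n'}(p)\ge P_{a,n}(p)-o(1)$ as $n\to\infty$, uniformly over $p\in W_a^\delta$ and $n'\ge n$.*

Every population with full support is a mixture of at most $m!$ PL models (Appendix A). For familiar rules, two components already produce an extreme reversal.

**Proposition 5.5.** *Let $m=3$ and let $r$ be Borda or any Condorcet-consistent rule. For every $\delta>0$, $r$ has $\sqrt n$-reversals under a common 2-PL model in which the FP-winner wins with probability at most $\delta$.*

**What if the boundaries are curved?** The size of the failure then changes. Define *square-root Borda* to select the maximizers of $\sum_\sigma S_a(\sigma)\sqrt{F(\sigma)}$, with Borda scores $S_a$.

**Proposition 5.6.** *Under square-root Borda, for every $\delta>0$, we have $P_{a,n}(p)\ge\max_bP_{b,n}(p)-o(1)$ uniformly over populations with $\min_\sigma p_\sigma\ge\delta$ and over $a\in r(p)$.*

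### 5.2 Agents With Individual Models

When agents differ, the fractional profile no longer determines the covariance of $H$. This freedom defeats plurality as well.

**Theorem 5.7.** *Let $m\ge3$. Every neutral hyperplane rule has $\sqrt n$-reversals in which each agent has its own 2-PL model with mixing coefficients $(1/2,1/2)$. If the rule is also connected, one PL model per agent suffices.*

**Corollary 5.8.** *Let $m\ge3$ and let $r$ be any unanimous rule on rankings. For every sufficiently large $n$, there are $\pi_1,\dots,\pi_n$ for which some FP-winner is not a most likely winner.*

Theorem 5.7 needs three alternatives. For majority on two alternatives, a margin of one suffices, because a sum of independent Bernoulli variables has a median between the floor and the ceiling of its mean [7].

## 6 Discussion and Future Work

In a close election, the fractional winner need not be the best prediction of the vote. Among unanimous rules, only plurality guarantees this for large groups, and with three or more alternatives it does so only under a common model. For the standard rules with individual models, the $\sqrt n$ margin in [9] has the right order in $n$.

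Our constants depend on the rule and on $m$, and we have not estimated them. Theorem 4.4 is qualitative, and Proposition 5.6 shows that its failures can tend to zero on populations bounded away from zero. It would be interesting to find how fast they can vanish, and to classify the hyperplane rules that are not connected.

## A Discussion of the Models and Rules

**PL mixtures.** Let $\pi^\sigma$ be the PL model with $\theta_a=-L\sigma(a)$, and let $M_L$ be the matrix with columns $\pi^\sigma$. It preserves coordinate sums and tends to the identity as $L\to\infty$. For $p\in\Delta^\circ$ and large $L$, the vector $M_L^{-1}p$ is therefore a positive probability vector. It expresses $p$ as a mixture of the $\pi^\sigma$.

**Connectedness.** The rules listed in Section 3 are decided by finitely many linear comparisons and are neutral. Scoring rules have convex winning regions. Each of the other rules elects $a$ throughout the convex set $\{p:t_a(p)>1-1/m\}$.

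It thus suffices to find, for a generic $p$ won by $a$, a ranking $\sigma$ with $a$ first such that $a$ wins on a neighborhood of $p+te_\sigma$ for every $t\ge0$.

- For STV and plurality with runoff, any such $\sigma$ works, since only the tally of $a$ changes.
- For maximin, any such $\sigma$ works. The score of $a$ grows by $t$, and no score grows faster.
- For Coombs, take the reverse elimination order. In each round, the new ballots count against the alternative already being eliminated.
- For Kemeny, take the optimal ranking, which stays uniquely optimal.
- For ranked pairs, take the output ranking. Whenever $x\succ_\sigma y$, some $\sigma$-descending path from $x$ to $y$ has all its margins positive and greater than the margin of $y$ over $x$. This open condition forces the output $\sigma$, and adding copies of $\sigma$ preserves it.

## B Numerical Examples

**Example 1.** In the playground example, every ranking is single-peaked on the axis $b,a,c$. So $b$ is the Condorcet winner of three residents exactly when at least two rank it first. This has probability $3(0.45)^2(0.55)+(0.45)^3=0.42525$. The same holds for $c$, which leaves $0.1495$ for $a$.

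**Example 2.** Under STV, one loser can win almost always. Take alternatives $a,c_1,\dots,c_{m-1}$ and put $b=c_{m-1}$. Start from the following population, and move mass $\xi/\sqrt n$ from the last row to the first, where $\xi>0$.

| Ballot | Share |
|---|---|
| $a\succ b\succ\cdots$ | $2^{1-m}$ |
| $c_j\succ a\succ b\succ\cdots$, for $1\le j\le m-2$ | $2^{j-m}$ |
| $b\succ\cdots$ | $1/2$ |

In round $j$ of the fractional count, $a$ narrowly survives against $c_j$. So $a$ wins with a margin of order $\sqrt n$. In the random count, with probability tending to one, $a$ wins if it survives all these contests and $b$ wins otherwise.

Contest $j$ is decided by the sum over ballots of
$$X_j=\mathbf 1[\mathrm{top}\in\{a,c_1,\dots,c_{j-1}\}]-\mathbf 1[\mathrm{top}=c_j].$$
In the limiting population the $X_j$ have mean zero. They are uncorrelated, since for $i<j$ we have $X_j=1$ wherever $X_i\ne0$. By the central limit theorem, letting $n\to\infty$ and then $\xi\to0$ gives $P_a\to2^{1-m}$ and $P_b\to1-2^{1-m}$.

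## C Various Proofs

### Proof for Proposition 4.1

Each ballot names one alternative: its top choice, or the alternative in the distinguished position. The counts $(k_c)_{c\in A}$ are multinomial.

Suppose $a$ is named with at least the probability of $b$. Pair each count vector having $k_a>k_b$ with the vector obtained by exchanging these two counts. The first is at least as probable as the second, and $\rho_a-\rho_b$ takes opposite values on them. Vectors with $k_a=k_b$ contribute zero.

If the largest count wins, the value on the first vector is nonnegative, so $P_a\ge P_b$. If the smallest count wins, it is nonpositive, so $P_b\ge P_a$. ∎

### Proof for Lemma 4.2

Modulo $\ell$,
$$\sum_{|G|=n}\binom nG x^G=|x|^\ell|x|^{n-\ell}\equiv\sum_\sigma x_\sigma^\ell\,|x|^{n-\ell}.$$
Every monomial $x^G$ in the summand for $\sigma$ has $G(\sigma)\ge\ell\ge(1-\eta)n>n/2$. So different summands share no monomial, and the rule selects only $\mathrm{top}(\sigma)$ at each such $G$.

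Multiplying the coefficient of each $x^G$ by the integer $m!(\rho_a(G)-\rho_b(G))$ gives
$$D_{ab}\equiv m!\Big(\sum_{\mathrm{top}(\sigma)=a}x_\sigma^\ell-\sum_{\mathrm{top}(\sigma)=b}x_\sigma^\ell\Big)|x|^{n-\ell}\equiv m!\,(t_a-t_b)^\ell|x|^{n-\ell}.\qquad∎$$

### Proof for Theorem 4.3

Consider pairs $(a,b)$ with $a$ in the image of $\mathrm{top}$ and $b\ne a$. Fix a ballot $\sigma_a$ with top $a$. Let $D_{ab}$ and $D'_{ab}$ be the polynomials of $g$ and $g'$. Both are nonzero, since both equal $m!$ at $e_{\sigma_a}$.

*Step 1: choosing $N$.* The forms $t_a-t_b$ and $|x|$ have coefficient $1$ on $x_{\sigma_a}$. Call a primitive irreducible factor $q\in\mathbb Z[x]$ of $D_{ab}$ *extraneous* if it is neither of these forms, up to sign. Dividing an extraneous $q$ by either form, as a polynomial in $x_{\sigma_a}$, leaves a nonzero integer remainder.

There are finitely many rules $g$, and hence finitely many such remainders. Let $B$ exceed $m$ and the absolute values of all their coefficients. By the prime number theorem, there is $N$ such that every $n\ge N$ has a prime $\ell>B$ in $[(1-\eta)n,n]$.

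*Step 2: no extraneous factor divides $D'_{ab}$.* Suppose $q$ does. By Gauss's lemma, it divides $D'_{ab}$ in $\mathbb Z[x]$. As a factor of a homogeneous polynomial, $q$ is homogeneous. Since it is primitive, its reduction modulo $\ell$ is nonzero and has the same positive degree.

We have $\ell\nmid m!$. Lemma 4.2 and unique factorization in $\mathbb F_\ell[x]$ then show that the reduction of $q$ is divisible by $t_a-t_b$ or by $|x|$. So one of the two remainders vanishes modulo $\ell$, contradicting $\ell>B$.

*Step 3: the winner is constant on each plurality region.* Let
$$V_a=\{x\in\mathbb R_{>0}^\Omega:\ t_a(x)>t_b(x)\text{ for all }b\ne a\}.$$
This set is open and convex. By Step 2, the greatest common divisor of $D_{ab}$ and $D'_{ab}$ does not vanish on $V_a$. Divide both polynomials by it, and let $Z_{ab}$ be the common real zero set of the two coprime quotients.

The common zero set of coprime polynomials has codimension at least two, and a real algebraic set is a finite union of smooth manifolds [3]. Removing such a closed set from a connected open set leaves a connected dense subset. So $V_a'=V_a\setminus\bigcup_{b\ne a}Z_{ab}$ is connected and dense in $V_a$.

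Let $R_c$ be the set of positive $x$ for which $c$ is a most likely winner at $x/|x|$ under both rules. These sets are relatively closed, and by hypothesis they cover the positive orthant. Both $D_{ab}$ and $D'_{ab}$ vanish on $R_a\cap R_b$, so this intersection misses $V_a'$. Hence $R_a$ and $\bigcup_{b\ne a}R_b$ split $V'_a$ into two disjoint relatively closed sets.

Near $e_{\sigma_a}$, only $a$ is a most likely winner under $g$, so the first set is nonempty. By connectedness, the second is empty. We may therefore take
$$Q=\prod_\sigma x_\sigma\prod_{(a,b)}(t_a-t_b)D_{ab}.\qquad∎$$

### Proof for Theorem 4.4

Fix $n_0\in\mathcal N$ and put $\eta=1/(3n_0)$. If $p_\sigma\ge1-\eta$, then all $n_0$ ballots equal $\sigma$ with probability at least $2/3$. Robustness gives $r(p)=\{\mathrm{top}(\sigma)\}$. By homogeneity, $r$ is $\eta$-unanimous at every size.

Apply Theorem 4.3 to $n_0$ and a large member of $\mathcal N$. It gives $Q$ such that $r(p)=\mathrm{Plu}(p)$ whenever $Q(p)\ne0$.

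*Removing the exceptional set.* Suppose $b\in r(p)\setminus\mathrm{Plu}(p)$. Restricting $\Omega$ to the support of $p$ preserves the hypotheses, so we may assume that $p$ has full support. By unanimity, $d=|\Omega|-1\ge1$. With probability tending to one, $b\notin\mathrm{Plu}(H)$. Hence
$$P_{b,n}(p)\le\Pr[Q(H)=0]+o(1).$$

On $|x|=n$, the polynomial $Q$ is a nonzero polynomial in $d$ free coordinates. By the Schwartz–Zippel lemma, it has at most $(\deg Q)(2K\sqrt n+1)^{d-1}$ integer zeros within $\ell_\infty$-distance $K\sqrt n$ of $np$. By Stirling's formula, every value of $H$ has probability $O(n^{-d/2})$. Chebyshev's inequality now gives, for $K\ge1$,
$$\Pr[Q(H)=0]=O(K^{d-1}n^{-1/2})+O(K^{-2}).$$
Letting $n\to\infty$ and then $K\to\infty$ shows that $P_{b,n}(p)\to0$. But robustness requires $P_{b,n}(p)\ge1/m$ for $n\in\mathcal N$. So $r\subseteq\mathrm{Plu}$ everywhere.

*Ties.* Let $G^*$ have size $n\in\mathcal N$, and let $a\ne b$ be plurality winners of $G^*$, with $k$ votes each. By robustness and continuity, both $a$ and $b$ are most likely winners at every positive population where $t_a=t_b$ exceeds all other $t_c$. So the polynomial $D_{ab}$ for size $n$ vanishes on an open part of the hyperplane $t_a=t_b$, and hence on all of it.

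Split $x=(y,z,x_0)$ and $G=(G_a,G_b,G_0)$ according to whether a ballot's top is $a$, $b$, or neither. For probability vectors $y,z$, the polynomial $D_{ab}(y,z,\cdot)$ is zero. Its coefficient of $x_0^{G_0^*}$ gives
$$\sum_{G:\,G_0=G_0^*}\binom nG\big(\rho_a(G)-\rho_b(G)\big)y^{G_a}z^{G_b}=0.$$

Here $|G_a|+|G_b|=2k$. If $|G_a|=j\ne k$, then $a$ or $b$ is the unique plurality winner. These terms sum to $\mathrm{sign}(j-k)\binom{2k}{j}$ times a constant independent of $j$. So the terms for $j$ and $2k-j$ cancel.

What remains is homogeneous of degree $k$ in each of $y$ and $z$. It vanishes for all probability vectors, so all its coefficients are zero. In particular, $\rho_a(G^*)=\rho_b(G^*)$. Thus $r(G^*)$ contains every plurality winner. ∎

### Proof for Lemma 5.1

The ballots are independent and bounded, so the Lindeberg central limit theorem gives $(H-nw)/\sqrt n\Rightarrow v+Z$. With probability tending to one, $H/n$ lies in a neighborhood of $w$ that meets only the hyperplanes through $w$. These hyperplanes have Gaussian measure zero, which proves the first claim.

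If $v\in C_a$, then $C_a$ contains a closed ball around $v$. For large $n$, the rule therefore selects only $a$ on all profiles of size $n$ within distance of order $\sqrt n$ from $F$. ∎

### Proof for Lemma 5.2

*Case 1: some $W_b$ is not convex.* Let $K=\Delta^\circ\setminus W_b$. Choose two points of $W_b$ whose segment leaves $W_b$. Since $W_b$ is open and connected, they are joined by a polygonal path in $W_b$. Take one with the fewest segments. Its first two segments are not collinear, and the third side of the triangle they span meets $K$.

Prolong these two segments slightly within $W_b$, away from their common vertex. Choose affine coordinates $(x_1,x_2,y)$, with $y$ a vector, in which the prolonged segments form the set $\{|x_1|=x_2\le1,\ y=0\}$. Then $K$ contains a point with $|x_1|\le x_2=h<1$ and $y=0$.

For small $\delta>0$, the compact set
$$B=\{|x_1|\le x_2\le1,\ \|y\|\le\delta\}$$
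lies in $\Delta^\circ$, and its part with $|x_1|=x_2$ lies in $W_b$. Fix $0<\beta<1-h$. Let $w$ minimize
$$\varphi=x_2-\beta x_1^2+2\|y\|^2/\delta^2$$
over $K\cap B$. The minimum is at most $h$, whereas $\varphi>h$ on the parts of $B$ with $x_2=1$ or $\|y\|=\delta$. So $w$ is interior to $B$.

Near $w$, the set $K$ coincides with $w+K_0$, where $K_0$ is the closure of $\bigcup_{a\ne b}C_a(w)$. In particular, $C_a\ne\emptyset$ for some $a\ne b$. By minimality, $K_0$ lies in the half-space $\{v:\nabla\varphi(w)\cdot v\ge0\}$. The gradient is nonzero because $\partial\varphi/\partial x_2=1$.

The vector $v^*=(1,2\beta x_1(w),0)$ lies on the boundary of this half-space. It satisfies $\varphi(w+tv^*)=\varphi(w)-\beta t^2$, so $v^*\notin K_0$. Since $K_0$ is closed, it misses a nonempty open part of the half-space. Every nondegenerate centered Gaussian thus gives $K_0$ probability below $1/2$. Hence $\gamma_b(0,\Sigma)>1/2$.

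*Case 2: every $W_a$ is convex.* By neutrality, each $W_a$ is nonempty and has the uniform population $u$ in its closure. Separating $W_a$ from $W_b$ gives a unit vector $f_{ab}\in T$ such that $\langle f_{ab},p-u\rangle$ is positive on $W_a$ and negative on $W_b$.

Some two chambers with different winners share a facet. By neutrality, the closures of every two winning regions therefore meet in codimension one. So $f_{ab}$ is unique. It follows that $f_{ba}=-f_{ab}$, and that a relabeling $\tau$ of the alternatives carries $f_{ab}$ to $f_{\tau(a)\tau(b)}$.

The closures of the regions cover a neighborhood of $u$. Hence
$$\text{for every }v\in T,\text{ some }a\text{ has }\langle f_{ab},v\rangle\ge0\text{ for all }b\ne a.\tag{2}$$

We claim that $g=f_{ab}+f_{bc}+f_{ca}$ is zero for distinct $a,b,c$. Suppose not. Cyclic symmetry gives
$$\langle f_{ab},g\rangle=\langle f_{bc},g\rangle=\langle f_{ca},g\rangle=\|g\|^2/3>0.$$
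For $d\notin\{a,b,c\}$, exchanging $b$ and $c$ fixes $f_{ad}$ and negates $g$. So $\langle f_{ad},g\rangle=0$. Take $p\in W_a$ and $v=g+t(p-u)$ with small $t>0$. Then $f_{ab},f_{bc},f_{ca}$ and all these $f_{ad}$ have positive inner product with $v$. This contradicts (2).

Now put $S_a=\frac1m\sum_{c\ne a}f_{ac}$. The claim gives $S_a-S_b=f_{ab}$. By the relabeling property, $S_a(\sigma)$ depends only on $\sigma(a)$. Since $\langle f_{ab},u\rangle=0$, alternative $a$ has strictly the highest score on $W_a$. So $r$ agrees off ties with this scoring rule. ∎

### Proof for Theorem 5.3

The assertion in the first case is Proposition 4.1. The assertion in the third follows from Lemmas 5.1 and 5.2. It remains to establish (1), with $\Sigma=\Sigma_w$, for a scoring rule that is not single-position.

Fix distinct $a,b,c$. Let $X$ be the set of positive profiles at which these three have equal scores, strictly above all other scores. This set is nonempty. To see this, place them in random order in three best-scoring positions, place the rest in random order, and mix with the uniform population. Also, $X$ is open in the subspace orthogonal to
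$$f=S_b-S_c\qquad\text{and}\qquad f'=S_b+S_c-2S_a.$$

The vectors $S_a,S_b,S_c$ are distinct and equidistant in the Euclidean norm, so they are not collinear. For a population $w\in X$, regard them as a triangle in the inner product $\sum_\sigma w_\sigma x_\sigma y_\sigma$. Let $\alpha_a$ be its angle at $S_a$.

The differences of the three vectors have mean zero under $w$. So $\langle S_a-S_b,Z\rangle$ and $\langle S_a-S_c,Z\rangle$ have correlation $\cos\alpha_a$. The probability that both are positive is
$$\gamma_a(0,\Sigma_w)=\frac{\pi-\alpha_a}{2\pi}>0,$$
and likewise for $b$ and $c$. Hence (1) holds unless the triangle is equilateral.

Suppose it is equilateral for every population $w\in X$. With products taken coordinatewise, the vector
$$(S_a-S_b)^2-(S_a-S_c)^2=ff'$$
is then orthogonal to $X$. So $ff'=\lambda f+\mu f'$ for some scalars $\lambda,\mu$. Exchanging $b$ and $c$ negates $f$ and fixes $f'$, which gives $ff'=\lambda f$. In other words,
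$$s_j+s_k-2s_i=\lambda\quad\text{for all distinct }i,j,k\text{ with }s_j\ne s_k.$$

Three distinct scores $x,y,z$ would give $y+z-2x=x+y-2z$, and so $x=z$. Two distinct scores $x,y$ that each occur at least twice would give $y-x=x-y$. Both are impossible. So all but one of the scores are equal, a contradiction. ∎

### Proof for Theorem 5.4

Assume statement 1. We use the Berry–Esseen theorem for convex sets [1]. It says that, in fixed dimension, the normalized sum of $n$ independent copies of a standardized vector $Y$ matches the Gaussian probability of every convex set to within $O(\mathbb E\|Y\|^3/\sqrt n)$.

For $p\in W_a^\delta$, the eigenvalues of $\Sigma_p$ on $T$ are at least $\delta$, so the error is uniformly $O(n^{-1/2})$. The same bound covers the exceptional hyperplanes and the boundary of the simplex. Thus, for every $c$ and with $Z\sim N(0,\Sigma_p)$,
$$P_{c,n}(p)=\Pr\big[\langle S_c-S_d,\sqrt n\,p+Z\rangle>0\text{ for all }d\ne c\big]+O(n^{-1/2}).$$
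We have $\langle S_a-S_d,p\rangle\ge0$ for all $d$. For $c\ne a$, the condition $d=a$ bounds the Gaussian probability by $1/2$. For $c=a$, that probability is nondecreasing in $n$. This proves statements 2 and 3.

Now assume that statement 1 fails. Take $w,a,b$ from Lemma 5.2 and $\Sigma=\Sigma_w$. By Lemma 5.1, the populations $w+v/\sqrt n$ with a short $v\in C_a$ violate statement 2.

Some cone won by $b$ shares a facet with a cone won by another alternative. Take $v_0$ in the relative interior of that facet, short enough that $\gamma_b(v_0,\Sigma)>1/2$. Near $v_0$, the set $C_b$ coincides with a half-space, so $\gamma_b(Mv_0,\Sigma)\to1/2$ as $M\to\infty$.

Fix an integer $M$ with $\gamma_b(Mv_0,\Sigma)<\gamma_b(v_0,\Sigma)$. Move $v_0$ slightly to a vector $v\in C_b$ that keeps this inequality. The populations $p_n=w+v/\sqrt n$ lie in $W_b$ for large $n$. By Lemma 5.1,
$$\lim P_{b,M^2n}(p_n)=\gamma_b(Mv,\Sigma)<\gamma_b(v,\Sigma)=\lim P_{b,n}(p_n).$$
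This violates statement 3. ∎

### Proof for Proposition 5.5

Mix equally the two PL models with $(\theta_a,\theta_b,\theta_c)=(n^{-1/2},L,-L)$ and $(n^{-1/2},-L,L)$. Let $\psi(x)=1/(1+e^{-x})$. Then $\Pr[b\succ c]=1/2$ and
$$\Pr[a\succ b]=\Pr[a\succ c]=\tfrac12+\psi'(L)n^{-1/2}+O(1/n).$$
So $a$ is the fractional Condorcet and Borda winner, with a margin of order $\sqrt n$.

Consider the realized margins of $b$ over $a$, of $b$ over $c$, and of $a$ over $c$, each divided by $\sqrt n$. They converge to a Gaussian vector. As $L\to\infty$, this vector converges in law to $(Y,Y,Y)$, with $Y$ standard normal.

At that limit, $b$ is the strict Condorcet and Borda winner if $Y>0$, and $c$ is if $Y<0$. For large fixed $L$ and all large $n$, both $P_b$ and $P_c$ are therefore arbitrarily close to $1/2$. ∎

### Proof for Proposition 5.6

Suppose the claim fails. Pass to a subsequence on which $p_n\to w\in\Delta^\circ$, the alternatives $a\in r(p_n)$ and $b$ are fixed, and $P_b-P_a$ stays above a positive constant. We may also assume that
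$$\sqrt n\,\langle S_c-S_a,\sqrt{p_n}\rangle\to\mu_c\in[-\infty,0]\quad\text{for all }c.$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^\Omega$. By the delta method,
$$\sqrt H-\sqrt{np_n}\ \Rightarrow\ \tfrac12\big(Z-\langle Z,\sqrt w\rangle\sqrt w\big).$$
If $\mu_c$ is finite, then $S_c-S_a$ is orthogonal to $\sqrt w$. So the limiting winner maximizes $\mu_c+Y_c$, where $Y_c=\frac12\langle S_c,Z\rangle$. The $Y_c$ are exchangeable, and the maximizer is almost surely unique.

Since $\mu_a=0\ge\mu_b$, exchanging $Y_a$ and $Y_b$ turns every outcome won by $b$ into one won by $a$. Hence $\lim P_a\ge\lim P_b$, a contradiction. ∎

### Proof for Theorem 5.7

*Building the agents.* Fix $w\in\Delta^\circ$, and take $\pi^\sigma$ and $M_L$ from Appendix A. Let $q_j$ be finitely many distributions, with weights $\lambda_j$ that sum to at most $\frac12\min_\sigma w_\sigma$. Give a fraction $\lambda_j$ of the agents the model $q_j$. Give a fraction $\kappa_\sigma$ the model $\pi^\sigma$, where
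$$\kappa=M_L^{-1}\Big(w+v/\sqrt n-\sum_j\lambda_jq_j\Big).$$
For large $L$ and then large $n$, all fractions are positive and sum to one. Rounding the numbers of agents changes $F$ by $O(1)$.

Lemma 5.1 therefore applies, with a covariance $\Sigma^{(L)}$ that is positive definite on $T$ and independent of $v$. The contribution of the $\pi^\sigma$ to this covariance tends to zero as $L\to\infty$.

*The first claim.* Take $w=u$, the uniform population. By neutrality, every $C_a$ is nonempty. For positive weights on the unordered pairs of rankings, put
$$\Sigma(\lambda)=\frac14\sum_{\{\sigma,\tau\}}\lambda_{\sigma\tau}(e_\sigma-e_\tau)(e_\sigma-e_\tau)^\top.$$
The matrices in this sum form a basis of the symmetric matrices with zero row sums. So the $\Sigma(\lambda)$ fill an open subset of the positive definite covariances on $T$.

The function $\Sigma\mapsto\gamma_a(0,\Sigma)$ is real analytic on the connected set of these positive definite covariances. Indeed, it is a normalizing factor times $\int_{C_a}\exp(-z^\top\Sigma^{-1}z/2)\,dz$. This integral converges locally uniformly for complex symmetric $\Sigma^{-1}$ with positive definite real part.

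If the $m$ functions $\gamma_a(0,\cdot)$ agreed at every $\Sigma(\lambda)$, they would thus all be identically $1/m$. But for $z\in C_a$,
$$\liminf_{t\downarrow0}\gamma_a(0,zz^\top+tI_T)\ge1/2>1/m,$$
because $C_a$ is an open cone. So (1) holds for some $\Sigma(\lambda)$.

Scaling $\lambda$ down preserves (1). Use the construction above with the 2-PL models $q_{\sigma\tau}=(\pi^\sigma+\pi^\tau)/2$, and regard each $\pi^\sigma$ as a mixture of two equal components. Then $\Sigma^{(L)}\to\Sigma(\lambda)$, so (1) holds for large $L$.

*The second claim.* Suppose $r$ is connected. If it agrees off ties with no scoring rule, take $w$ from Lemma 5.2 and use only the models $\pi^\sigma$. That lemma gives (1) for every positive definite covariance.

Otherwise take $w=u$ and choose $j$ with $s_j\ne s_{j+1}$. Let $\sigma$ place $b,c$ in positions $j,j+1$, and let $\tau$ exchange them. Use one additional PL model $q$, with a small weight $\lambda$. It is obtained from $\pi^\sigma$ by giving both $b$ and $c$ the parameter $-Lj$.

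As $L\to\infty$, we have $q\to(e_\sigma+e_\tau)/2$, and so
$$\Sigma^{(L)}\to\tfrac\lambda4(e_\sigma-e_\tau)(e_\sigma-e_\tau)^\top.$$
All scores are tied at $u$. Along $e_\sigma-e_\tau$, the scores of $b$ and $c$ move in opposite directions and all other scores stay fixed. So $\gamma_b(0,\Sigma^{(L)})$ and $\gamma_c(0,\Sigma^{(L)})$ both tend to $1/2$. For large $L$, (1) holds with any third alternative $a$. ∎

### Proof for Corollary 5.8

If $r$ ever selects an alternative that is not a plurality winner, then by Theorem 4.4 it is robust at only finitely many $n$. Otherwise $r$ agrees off ties with plurality. It is then a neutral hyperplane rule, and Theorem 5.7 applies. ∎
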